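# Updates of Equilibrium Prop Are Finite Differences of the Unrolled RNN: A Short Proof That They Match Backprop Through Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation (EP) and Backpropagation Through Time (BPTT) are two algorithms for training a recurrent network that settles to a steady state. Ernoult et al. (2019) proved that they agree step by step, in the limit of weak nudging, when the transition function is the gradient of a scalar function. Their proof derives a system of recurrences for each algorithm and compares the two. We give a shorter proof that derives no recurrence. Two consecutive states of the second phase of EP are the images, under one and the same map, of two explicit nearby points. Each update of EP is therefore a finite difference, and its limit follows from the definition of the derivative. The argument covers neurons and weights together and uses no second derivative of the cost function.

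## 1 Introduction

A recurrent neural network (RNN) with static input can be trained by sending error derivatives through a linearized copy of itself, as in Recurrent Backpropagation (RBP) (Almeida, 1987; Pineda, 1987) and BPTT. Equilibrium Propagation (Scellier and Bengio, 2017) does without this copy. It nudges the network towards the target and reads the learning signal from the resulting motion.

Scellier and Bengio (2019) showed that in continuous time this motion encodes the error derivatives of RBP. Ernoult et al. (2019) proved the discrete-time counterpart for BPTT, which they named the property of Gradient-Descending Updates (GDU). Their theorem was extended to continual weight updates by Ernoult et al. (2020) and used to assess gradient estimators by Laborieux et al. (2021). Its original proof is the simplest that we know of in the literature, and Scurria et al. (2026) still rely on it in their treatment of non-conservative systems. Most of that proof is spent on a recurrence for the updates of EP, obtained by differentiating the dynamics with respect to the nudging strength and then subtracting consecutive equations.

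We show that this computation can be dropped. Our contributions are as follows:

- We write each update of EP, exactly and for any nudging strength, as a finite difference with respect to the *initial state* (Section 3.3).
- We deduce the full GDU theorem (Theorem 1, proved in Appendix A), using only the chain rule and the symmetry of second derivatives.
- We show on a toy model that the matching of the weight updates can fail one step beyond the stated range (Section 4). This matters because Ernoult et al. (2019) use two indexing conventions (Appendix B).

The idea has a classical origin. It is the discrete form of the fact that the velocity of an autonomous system is transported by the linearized flow. In the EP literature, Scellier and Bengio (2019) already treat the state as a function of its initial value, and they use the semigroup property of the free flow to derive the equations of RBP. We apply that property to the nudged dynamics. Our last step, in which the symmetry of a Hessian removes a transpose, is that of Ernoult et al. (2019).

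## 2 Background

The input $x$ and the target $y$ are fixed throughout, so we omit them from the notation. Gradients are column vectors.

### 2.1 Convergent RNNs

The network has a state $s\in\mathbb R^n$, a parameter $\theta\in\mathbb R^p$ and a transition function $F$. In the *first phase* it runs for $T$ steps,

$$s_{t+1}=F(s_t,\theta),\qquad t=0,\dots,T-1,\tag{1}$$

and ends in a steady state $s_T=s_*$, which means that $F(s_*,\theta)=s_*$. The loss is $\mathcal L=\ell(s_T)$, where $\ell$ is the cost function.

### 2.2 Backpropagation Through Time (BPTT)

Give each step its own copy of the parameter by writing $s_{t+1}=F(s_t,\theta_t)$, with every $\theta_t$ evaluated at $\theta$. The gradients of BPTT are

$$\nabla^{\rm BPTT}_s(t)=\frac{\partial\mathcal L}{\partial s_{T-t}}\quad(0\le t\le T),\qquad \nabla^{\rm BPTT}_\theta(t)=\frac{\partial\mathcal L}{\partial\theta_{T-t}}\quad(1\le t\le T).\tag{2}$$

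## 3 Equilibrium Propagation (EP): A Finite-Difference Formulation

### 3.1 Algorithm

EP applies when $F=\frac{\partial\Phi}{\partial s}$ for a scalar *primitive function* $\Phi(s,\theta)$. The *second phase* starts at the steady state and adds a nudge of strength $\beta$:

$$s^\beta_0=s_*,\qquad s^\beta_{t+1}=F(s^\beta_t,\theta)-\beta\,\frac{\partial\ell}{\partial s}(s^\beta_t).\tag{3}$$

The neural updates (for $t\ge0$) and the weight updates (for $t\ge1$) are

$$\Delta^{\rm EP}_s(\beta,t)=\frac{s^\beta_{t+1}-s^\beta_t}{\beta},\qquad \Delta^{\rm EP}_\theta(\beta,t)=\frac1\beta\left(\frac{\partial\Phi}{\partial\theta}(s^\beta_t,\theta)-\frac{\partial\Phi}{\partial\theta}(s^\beta_{t-1},\theta)\right).\tag{4}$$

At $t=0$ the weight update and the weight gradient are both defined to be zero. This is the indexing in which Ernoult et al. (2019, Appendices A and B.3) prove their theorem.

### 3.2 Updates of EP Converge to the Negative Gradients of BPTT

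The original statement leaves regularity implicit, and its proof differentiates both $\Phi$ and $\ell$ twice. We assume only that $\Phi$ and $\ell$ are differentiable, that the gradient of $\Phi$ in $(s,\theta)$ is differentiable at $(s_*,\theta)$, and that $\frac{\partial\ell}{\partial s}$ is continuous at $s_*$.

**Theorem 1** (GDU; Ernoult et al., 2019). *Let $F=\frac{\partial\Phi}{\partial s}$, and suppose that $s_{T-K}=\dots=s_T=s_*$ for some $0<K\le T$. Then for every $t=0,1,\dots,K$,*

$$\lim_{\beta\to0}\Delta^{\rm EP}_s(\beta,t)=-\nabla^{\rm BPTT}_s(t),\qquad \lim_{\beta\to0}\Delta^{\rm EP}_\theta(\beta,t)=-\nabla^{\rm BPTT}_\theta(t).$$

### 3.3 A Shift in Time Is a Shift of the Initial State

Let $S_t(s,\beta)$ be the state reached from an arbitrary state $s$ after $t$ steps of the nudged dynamics, and put $g=\frac{\partial\ell}{\partial s}(s_*)$. Since $s_*$ is a steady state, the first step of Eq. (3) leads exactly to $s_*-\beta g$. Running $t+1$ steps from $s_*$ is thus the same as running $t$ steps from $s_*-\beta g$:

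$$\boxed{\;s^\beta_t=S_t(s_*,\beta),\qquad s^\beta_{t+1}=S_t(s_*-\beta g,\beta).\;}\tag{5}$$

So EP measures, by a finite difference, the Jacobian of $t$ steps of the network applied to $-g$. BPTT applies the transpose of this Jacobian to $g$, and the Jacobian is symmetric because it is a power of a Hessian. Appendix A gives the complete proof.

## 4 A Toy Model

Take $s$ and $\theta$ scalar, with

$$\Phi(s,\theta)=s+\tfrac12\theta s^2+\tfrac16s^3,\qquad F(s,\theta)=1+\theta s+\tfrac12s^2,\qquad \ell(s)=\tfrac12s^2.$$

For $\theta=-\frac12$ and $s_0=0$ we get $s_1=s_2=1$, so Theorem 1 applies with $T=2$ and $K=1$. The second phase begins with

$$s^\beta_0=1,\qquad s^\beta_1=1-\beta,\qquad s^\beta_2=1-\tfrac32\beta(1-\beta).$$

Evaluating Eqs. (2) and (4) directly gives the following values.

| | Neuron, $t=0$ | Neuron, $t=1$ | Weight, $t=1$ | Weight, $t=2$ |
|---|:-:|:-:|:-:|:-:|
| $\lim_{\beta\to0}\Delta^{\rm EP}$ | $-1$ | $-1/2$ | $-1$ | $-1/2$ |
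| $-\nabla^{\rm BPTT}$ | $-1$ | $-1/2$ | $-1$ | $0$ |

The first three columns agree, as the theorem predicts. The last column is the case $t=K+1$. There BPTT evaluates $\frac{\partial F}{\partial\theta}=s$ at $s_0=0$, before the network has settled, and the agreement is lost.

## 5 Discussion

The two proofs share the chain rule on the BPTT side and the final appeal to symmetry. They differ on the EP side, which is the longest part of the original argument (Ernoult et al., 2019, Appendix A.2). That part has five steps:

1. It replaces the weight update by an auxiliary one with the same limit.
2. It expresses the limiting updates through the sensitivities $\partial s^\beta_t/\partial\beta$.
3. It differentiates the dynamics in $\beta$ to get an inhomogeneous recurrence for these sensitivities.
4. It extracts an initial condition.
5. It subtracts two consecutive equations to reach a homogeneous recurrence, which can be matched with that of BPTT.

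Here Eq. (5) and one first-order expansion replace all five. The sensitivity to $\beta$ is never computed, because both terms of the finite difference have the same $\beta$. The weights need no separate argument, because Eq. (5) can be inserted into any function of the state.

Each hypothesis also has a single role. Starting the second phase at a steady state gives Eq. (5). Remaining there for the last $K$ steps of the first phase makes BPTT evaluate its Jacobians at $s_*$. The primitive function removes the transposes.

## References

L. B. Almeida. A learning rule for asynchronous perceptrons with feedback in a combinatorial environment. *IEEE First International Conference on Neural Networks*, 2:609–618, 1987.

J. Dieudonné. *Foundations of Modern Analysis*. Academic Press, 1960.

M. Ernoult, J. Grollier, D. Querlioz, Y. Bengio, and B. Scellier. Updates of equilibrium prop match gradients of backprop through time in an RNN with static input. *NeurIPS*, 2019. arXiv:1905.13633. Section numbers refer to the preprint of May 2019.

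M. Ernoult, J. Grollier, D. Querlioz, Y. Bengio, and B. Scellier. Equilibrium propagation with continual weight updates. arXiv:2005.04168, 2020.

A. Laborieux, M. Ernoult, B. Scellier, Y. Bengio, J. Grollier, and D. Querlioz. Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. *Frontiers in Neuroscience*, 15:633674, 2021.

F. J. Pineda. Generalization of back-propagation to recurrent neural networks. *Physical Review Letters*, 59:2229–2232, 1987.

B. Scellier and Y. Bengio. Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 11:24, 2017.

B. Scellier and Y. Bengio. Equivalence of equilibrium propagation and recurrent backpropagation. *Neural Computation*, 31(2):312–329, 2019.

A. E. Scurria, D. Vanden Abeele, B. M. Mognetti, and S. Massar. Equilibrium propagation for non-conservative systems. arXiv:2602.03670, 2026.

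# Appendix

## A Proof of Theorem 1

Let $g$ and $S_t$ be as in Section 3.3. Let $J=\frac{\partial F}{\partial s}$, $B=\frac{\partial F}{\partial\theta}$ and $C=\frac{\partial}{\partial s}\frac{\partial\Phi}{\partial\theta}$, all evaluated at $(s_*,\theta)$.

**Gradients of BPTT.** Each of the last $K$ steps of the first phase starts from $s_*$. By the chain rule,

$$\nabla^{\rm BPTT}_s(t)=(J^t)^\top g\quad(0\le t\le K),\qquad \nabla^{\rm BPTT}_\theta(t)=(J^{t-1}B)^\top g\quad(1\le t\le K).\tag{6}$$

**Updates of EP.** The map $(s,\beta)\mapsto\big(F(s,\theta)-\beta\frac{\partial\ell}{\partial s}(s),\,\beta\big)$ fixes $(s_*,0)$. It is differentiable there, since $\beta\frac{\partial\ell}{\partial s}(s)=\beta g+o(\beta)$ as $(s,\beta)\to(s_*,0)$. By the chain rule, $S_t$ is differentiable at $(s_*,0)$, with $\frac{\partial S_t}{\partial s}(s_*,0)=J^t$.

Let $h$ be any function of the state that is differentiable at $s_*$, with Jacobian $H$ there. By Eq. (5),

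$$h(s^\beta_{t+1})-h(s^\beta_t)=(h\circ S_t)(s_*-\beta g,\beta)-(h\circ S_t)(s_*,\beta)=-\beta\,HJ^tg+o(\beta).$$

The last equality is the first-order expansion of $h\circ S_t$ at $(s_*,0)$, in which the two contributions of the second argument cancel. Taking $h(s)=s$, and then $h(s)=\frac{\partial\Phi}{\partial\theta}(s,\theta)$ with $t-1$ in place of $t$, we get

$$\Delta^{\rm EP}_s(\beta,t)\to-J^tg\quad(t\ge0),\qquad \Delta^{\rm EP}_\theta(\beta,t)\to-CJ^{t-1}g\quad(t\ge1).\tag{7}$$

**Equivalence.** A function that is twice differentiable at a point has a symmetric Hessian at that point (Dieudonné, 1960, §8.12). Applied to $\Phi$, this gives $J^\top=J$ and $B^\top=C$. The limits in Eq. (7) are therefore the negatives of the gradients in Eq. (6). The remaining case, the weights at $t=0$, reads $0=0$. ∎

## B Notations: The Index of the Weight Processes

The main text of Ernoult et al. (2019) numbers the weight processes differently from their appendix. What it calls $\Delta^{\rm EP}_\theta(\beta,t)$ and $\nabla^{\rm BPTT}_\theta(t)$ are our $\Delta^{\rm EP}_\theta(\beta,t+1)$ and $\nabla^{\rm BPTT}_\theta(t+1)$. The neural processes are the same in both conventions.

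In the main-text numbering, Theorem 1 gives the neural identity for $t=0,\dots,K$ and the weight identity for $t=0,\dots,K-1$, that is, for the first $K$ weight updates. This is exactly what the original proof establishes. Read literally in that numbering, the original displayed formula would also assert the weight identity at $t=K$. That extra case is false in general, by the last column of the table in Section 4. It holds if in addition $K<T$ and $s_{T-K-1}=s_*$, by Theorem 1 applied with $K+1$.
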